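# The exact rate of approximation of the Gaussian by linear combinations of Heaviside plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error of approximation of the Gaussian function of $d$ variables by linear combinations of $n$ characteristic functions of half-spaces is determined for all $n$ and $d$ simultaneously. Up to absolute constants, the root-mean-square error on the least favorable domain is $\min\{d^{1/4},\sqrt{\log n}\}\,n^{-1/2-1/(2d)}$. No restriction is placed on the coefficients or the half-spaces. It follows that the best constant in a bound of the form $C_d/\sqrt n$ has order $d^{1/4}$, the square root of the Gaussian's variation with respect to half-spaces. The best rate valid in all dimensions is $\sqrt{\log n/n}$.

**Keywords:** Gaussian function, Heaviside perceptron networks, variation with respect to half-spaces, dimension-independent rates, lower bounds, moment matrices.

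## 1 Introduction

Suppose a function on $\mathbb R^d$ has variation $V$ with respect to half-spaces. By the Maurey-Jones-Barron theorem [1, 2], on every set of finite measure it can be approximated with root-mean-square error at most $V/\sqrt n$ by a network of $n$ Heaviside perceptrons. This bound does not depend on the set, and the number of variables enters only through $V$.

Kainen, Kůrková and Vogt [5] proved that $V\le 2d$ for the Gaussian when $d$ is odd, which gives the rate $2d/\sqrt n$. We ask how much of this dependence on $d$ is real: does the Gaussian need more perceptrons when it has more variables? A better estimate of $V$ cannot decide the matter. The variation turns out to be of order $\sqrt d$, while plane waves with a cosine profile attain the rate $1/\sqrt n$ in every dimension [11].

Several related estimates are known. Barron's Fourier method bounds the variation of the Gaussian on a ball of radius $r$ by $O(1+r\sqrt d)$ [2], and Cheang and Barron [4] used approximation of the Gaussian to approximate balls. The growth in $d$ of the analogous norm for rectified linear units was studied for radial functions in [10, 16].

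For fixed $d$, Makovoz [8] improved the rate $n^{-1/2}$ to $n^{-1/2-1/(2d)}$, and Siegel and Xu [12] showed that this exponent is sharp for the variation ball as a whole. The same exponent governs discrepancy with respect to spherical caps [3]. Mao and Xu [9] obtained lower bounds for individual functions on a sphere of fixed dimension, assuming that the network parameters are well separated. These results do not determine how the Gaussian's error depends on $d$. In particular, they leave open the range in which $n$ is less than exponential in $d$.

In this paper we show that, for all $d\ge1$ and $n\ge2$, the error on the least favorable domain lies between two absolute constant multiples of
$$\min\{d^{1/4},\sqrt{\log n}\}\;n^{-\frac12-\frac1{2d}}.$$
So the number of variables matters only until it reaches about $\log^2n$. For accuracy $\varepsilon$ in all dimensions, the necessary and sufficient number of perceptrons has order $\varepsilon^{-2}\log(1/\varepsilon)$.

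For the upper bound, many perceptrons are given a common direction so that their contributions cancel. For the lower bound, a network with $n$ perceptrons is turned into a sequence of matrices of rank at most $n+1$, which are compared with the corresponding matrices of the Gaussian.

The paper is arranged as follows. Section 2 defines the error, and Section 3 estimates a weight function representing the Gaussian. Sections 4 and 5 contain the upper and lower bounds, which are combined in Section 6. Section 7 discusses what remains open.

## 2 Rates of approximation independent of the domain

Let $\vartheta$ be the characteristic function of $[0,\infty)$. Let $H_d$ be the set of functions $x\mapsto\vartheta(e\cdot x+b)$ with $e\in S^{d-1}$ and $b\in\mathbb R$, and let $\operatorname{span}_nH_d$ consist of the linear combinations of at most $n$ of them. For a bounded continuous $f$ on $\mathbb R^d$ put
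$$\mathcal E_n(f)=\sup_{0<\lambda(\Omega)<\infty}\lambda(\Omega)^{-1/2}\,\|f-\operatorname{span}_nH_d\|_{\mathcal L_2(\Omega)},$$
where $\lambda$ is Lebesgue measure and $\|f-A\|$ is the distance from $f$ to a set $A$.

Invertible affine changes of variables preserve $\mathcal E_n$. We may therefore normalize the Gaussian as $\gamma_d(x)=\exp(-\|x\|^2/2)$. In this notation, the results of [5] give $\mathcal E_n(\gamma_d)\le2d/\sqrt n$ for odd $d$.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The uniform probability measure on $S^{d-1}$ is denoted by $\sigma$.

Our upper bounds use two immediate facts. First, $\mathcal E_n(f)\le\mathcal E_n(g)+\sup|f-g|$. Second, if a random $F\in\operatorname{span}_nH_d$ satisfies $\mathbb E(f(x)-F(x))^2\le\varepsilon^2$ for every $x$, then $\mathcal E_n(f)\le\varepsilon$ by Fubini's theorem. The next two propositions serve the lower bound.

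**Proposition 2.1** *If $f$ is bounded and continuous and $\mu$ is a probability measure on $\mathbb R^d$ with a positive density, then $\|f-\operatorname{span}_nH_d\|_{\mathcal L_2(\mu)}\le\mathcal E_n(f)$.*

**Proof.** Approximate $\mu$ weakly by uniform measures on finite sets, and replace the points by small disjoint congruent cubes. This gives sets whose normalized Lebesgue measures $\mu_j$ converge weakly to $\mu$. Choose $F_j=\sum_{i\le n}c_{ij}\vartheta(e_{ij}\cdot x+b_{ij})$ with $\|f-F_j\|_{\mathcal L_2(\mu_j)}\le\mathcal E_n(f)+1/j$. Passing to a subsequence, assume $(e_{ij},b_{ij})\to(e_i,b_i)\in S^{d-1}\times[-\infty,\infty]$.

Let $U$ be the complement of the hyperplanes $e_i\cdot x+b_i=0$ with $b_i$ finite, and let $W$ be the span of the $n$ functions $\vartheta(e_i\cdot x+b_i)$. The elements of $W$ are constant on each of the finitely many components of $U$. They lie in the $\mathcal L_2(\mu)$-closure of $\operatorname{span}_nH_d$. Put $G_j=\sum_ic_{ij}\vartheta(e_i\cdot x+b_i)\in W$.

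If $\psi$ is continuous, $0\le\psi\le1$, and $\psi$ has compact support in $U$, then $F_j=G_j$ on its support for large $j$. Taking a $\psi$ which is positive somewhere in each component, we see that the values of $G_j$ on $U$ remain bounded. So a subsequence converges uniformly on $U$ to some $G\in W$. For every $\psi$ as above, weak convergence gives $\int\psi(f-G)^2d\mu\le\mathcal E_n(f)^2$. Now let $\psi$ increase to $1$ on $U$. □

**Proposition 2.2** *For all $n$ and $d$, $\mathcal E_n(\gamma_d)\le\mathcal E_n(\gamma_{d+1})$.*

**Proof.** Let $\Omega\subset\mathbb R^d$ have finite positive measure, and let $\delta>0$ and $\varepsilon>\mathcal E_n(\gamma_{d+1})$. Some $F\in\operatorname{span}_nH_{d+1}$ has root-mean-square error less than $\varepsilon$ on $\Omega\times[0,\delta]$, and hence on some slice $\Omega\times\{t\}$. The function $\exp(t^2/2)F(\cdot,t)$ lies in the $\mathcal L_2(\Omega)$-closure of $\operatorname{span}_nH_d$. It approximates $\gamma_d$ with error at most $\exp(\delta^2/2)\varepsilon$. Let $\delta\to0$. □

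## 3 A weight function for the Gaussian

Let $Z$ be a standard normal vector in $\mathbb R^d$, and put
$$h_d(t)=\mathbb E\cos(\|Z\|t),\qquad w=-h_d'.$$
Then $|h_d|\le1$, $h_d(\pm\infty)=0$, and $w$ is odd. The parity of $d$ plays no role below.

**Proposition 3.1** *For every $d\ge1$ we have $|w|\le\sqrt d$, $|w'|\le d$, and*
$$\int w^2\ge0.7\,d,\qquad\int(1+b^2)w(b)^2\,db\le\pi d,\qquad\int|w|\le\pi\sqrt d.$$
*Moreover,*
$$\gamma_d(x)=\int h_d(e\cdot x)\,d\sigma(e)=\iint w(b)\,\vartheta(e\cdot x+b)\,db\,d\sigma(e).\tag{3.1}$$

**Proof.** The pointwise bounds follow from $\mathbb E\|Z\|^2=d$. Put $q(\rho)=2^{1-d/2}\Gamma(d/2)^{-1}\rho^d\exp(-\rho^2/2)$. Then
$$w(b)=\int_0^\infty q(\rho)\sin b\rho\,d\rho,\qquad b\,w(b)=\int_0^\infty q'(\rho)\cos b\rho\,d\rho .$$
Write $R(x)=\Gamma(x+\frac12)/\Gamma(x)$. Plancherel's theorem and the duplication formula give
$$\int w^2=\pi\int_0^\infty q^2=\sqrt\pi\,R(d)R(d/2).$$
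Log-convexity of $\Gamma$ gives $x/\sqrt{x+1/2}\le R(x)\le\sqrt x$. So $\int w^2$ lies between $\sqrt{\pi/6}\,d$ and $\sqrt{\pi/2}\,d$.

Since $q'=(d/\rho-\rho)q$, we also have
$$\frac{\int b^2w^2}{\int w^2}=\frac{\int_0^\infty q'^2}{\int_0^\infty q^2}=\frac{d^2}{d-1/2}-2d+\Big(d+\frac12\Big)=\frac{4d-1}{4d-2}\le\frac32 .$$
As $\frac52\sqrt{\pi/2}<\pi$, this proves the second integral bound. The third follows by the Cauchy-Schwarz inequality.

Finally, (3.1) follows from $\gamma_d(x)=\mathbb E\cos(Z\cdot x)$ and $h_d(t)=\int w(b)\vartheta(t+b)\,db$. □

## 4 Upper bounds on rates of approximation

Sampling the half-spaces in (3.1) independently gives an error bound proportional to $\int|w|$. We can do better because the profile $h_d$ is much smaller than its total variation. We use stratified sampling, as in [8], but all strata share one direction.

**Proposition 4.1** *Let $h$ be continuously differentiable, with $h(-\infty)=0$, $|h|\le1$ and $0<\int|h'|\le T$, where $T\ge1$. Let $f(x)=\mathbb E[s\,h(\xi\cdot x+\beta)]$, where $(s,\xi,\beta)$ is a random element of $[-1,1]\times(\mathbb R^d\setminus\{0\})\times\mathbb R$. Then $\mathcal E_n(f)\le6\sqrt{T/n}$.*

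**Proof.** Let $K=\lceil T\rceil$. Divide $\mathbb R$ into $K$ intervals $I_j$, open on the right, on each of which $|h'|$ has the same integral $v\le1$. Let $a_j$ be the left endpoint of $I_j$, with $a_1=-\infty$. Independently of $(s,\xi,\beta)$, choose $t_j\in I_j$ with density $|h'|/v$, and put
$$\tilde h(t)=h(a_j)+v\operatorname{sgn}(h'(t_j))\,\vartheta(t-t_j)\qquad(t\in I_j).$$
Then $\mathbb E\tilde h(t)=h(t)$ and $|\tilde h|\le2$. Also, $\tilde h$ is a right-continuous step function which vanishes near $-\infty$ and has fewer than $2K$ jumps. So $s\,\tilde h(\xi\cdot x+\beta)$ belongs to $\operatorname{span}_{2K}H_d$ and has mean $f(x)$.

If $n\ge2K$, average $N=\lfloor n/(2K)\rfloor\ge n/(8T)$ independent copies. The mean squared error at each point is at most $4/N\le32T/n$. If $n<2K$, use the zero function. □

The next bound applies to all combinations of Gaussians, whatever their number, centers and covariances.

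**Theorem 4.2** *Let $f(x)=\sum_ic_i\gamma_d(A_ix+y_i)$ be a finite sum with invertible matrices $A_i$ and $\sum|c_i|=1$. Then for $n\ge2$,*
$$\mathcal E_n(f)\le20\min\{d^{1/4},\sqrt{\log n}\}\,n^{-1/2}.$$

**Proof.** Choose $i$ with probability $|c_i|$ and $e$ with distribution $\sigma$. By (3.1), Proposition 4.1 applies with $h=h_d$, $T=\pi\sqrt d$ and $(s,\xi,\beta)=(\operatorname{sgn}c_i,A_i^Te,e\cdot y_i)$. This gives the bound with $d^{1/4}$.

For the other bound, let $L\ge1$ and let $X,X'$ be independent standard normal variables. Put
$$\chi(t)=\mathbb P(|t+\sqrt LX'|\le L),\qquad h(t)=\chi(t)\cos t.$$
Since $\int\chi=2L$ and $\int|\chi'|\le2$, we have $\int|h'|\le4L$. We claim that
$$|\gamma_d(x)-\mathbb Eh(Z\cdot x)|\le2\exp(-L/4)\qquad(x\in\mathbb R^d).\tag{4.1}$$

Write $r=\|x\|$ and $S=rX+\sqrt LX'$. Then $\gamma_d(x)=\mathbb E\cos rX$ and $\mathbb Eh(Z\cdot x)=\mathbb E[\mathbf 1_{|S|\le L}\cos rX]$. If $r^2\le L$, these differ by at most $\mathbb P(|S|>L)\le2\exp(-L/4)$.

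If $r^2>L$, then conditionally on $S$ the variable $rX$ is normal with variance $r^2L/(r^2+L)\ge L/2$. Hence $|\mathbb E(\cos rX\mid S)|\le\exp(-L/4)$, while $\gamma_d(x)\le\exp(-L/2)$. This proves (4.1).

Take $L=2\log n$ and repeat the first step with this $h$, and with $Z$ in place of $e$. We obtain $\mathcal E_n(f)\le(2+6\sqrt{8\log n})\,n^{-1/2}$, which is enough. □

When $n$ is exponential in $d$, we also need the factor $n^{-1/(2d)}$, without losing any power of $d$. We use the multilevel Monte Carlo method of Krieg [7], which refines that of [14]. The estimate for caps in the proof follows the noise sensitivity argument of [6].

**Theorem 4.3** *If $n\ge200^d$, then $\mathcal E_n(\gamma_d)\le Cd^{1/4}n^{-1/2-1/(2d)}$.*

**Proof.** Put $V=\int|w|$, and let $\nu$ be the probability measure $V^{-1}|w(b)|\,d\sigma(e)\,db$. Write $\theta_x(e,b)=\vartheta(e\cdot x+b)$ and $s(e,b)=\operatorname{sgn}w(b)$, so that $\gamma_d(x)=V\int s\theta_x\,d\nu$.

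For $j\ge0$ let $\ell=2^jd$. Divide $\mathbb R$ into $\ell$ intervals of equal $|w|$-mass, so that the divisions are nested as $j$ grows. Let $W_j\subset\mathcal L_2(\nu)$ be the tensor product of the polynomials of degree at most $\ell$ on $S^{d-1}$ with the functions of $b$ that are constant on these intervals. The spaces $W_j$ increase, and
$$m_j:=\dim W_j\le2\ell\binom{\ell+d-1}{d-1}\le2d\binom{\ell+d}{d}\le2d\,(6\cdot2^j)^d .$$
By rotation invariance and the equality of the masses, an orthonormal basis $\mathcal B_j$ of $W_j$ satisfies $\sum_{\varphi\in\mathcal B_j}\varphi^2\equiv m_j$.

We first show that, for every $x$,
$$\|\theta_x-W_j\|^2_{\mathcal L_2(\nu)}\le2\sqrt d/\ell=2^{1-j}d^{-1/2}=:\delta_j.\tag{4.2}$$
The left side is at most the sum of the squared errors of the projections in $b$ and in $e$ separately. Projection in $b$ contributes at most $1/\ell$, since $\theta_x(e,\cdot)$ has one jump. Projection in $e$ contributes nothing if $d=1$.

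Let $d\ge2$ and let $g=\theta_x(\cdot,b)$, the characteristic function of a cap. The heat operator $P_t$ on the sphere multiplies harmonics of degree $i$ by $\exp(-ti(i+d-2))$. Take $t=\ell^{-2}$, and let $(e,e')$ have the heat kernel as joint density. The squared norm of the part of $g$ of degree greater than $\ell$ is at most
$$2\langle g,g-P_tg\rangle=\mathbb P(g(e)\ne g(e')).$$
Given the angle $\alpha$ between them, $e$ and $e'$ are the ends of a uniformly placed arc of length $\alpha$ on a random great circle. A cap meets this circle in an arc, so the conditional probability is at most $\alpha/\pi\le\sqrt{(1-\cos\alpha)/2}$. Since $\mathbb E\cos\alpha=\exp(-(d-1)t)$, the probability is at most $\sqrt d/\ell$. This proves (4.2).

Now choose independent points $p_{ji}$ with distribution $\nu$, for $i\le N_j:=4dm_j$. Put $g_{-1}=0$ and
$$g_j=g_{j-1}+\sum_{\varphi\in\mathcal B_j}\varphi\cdot\frac1{N_j}\sum_{i=1}^{N_j}\big((\theta_x-g_{j-1})\varphi\big)(p_{ji}).$$
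Given the earlier points, the mean of $g_j\in W_j$ is the projection of $\theta_x$ on $W_j$. The variances of its coordinates sum to at most $(m_j/N_j)\|\theta_x-g_{j-1}\|^2$. Thus $r_j=\mathbb E\|\theta_x-g_j\|^2$ satisfies $r_{-1}\le1$ and $r_j\le\delta_j+r_{j-1}/(4d)$. By induction, $r_j\le2\delta_j$ for $j\ge0$.

Let $J\ge0$ be the largest integer with $(200\cdot2^J)^d\le n$. Then
$$\sum_{j\le J}N_j\le16d^2(6\cdot2^J)^d\le n/2,\qquad\delta_J\le Cd^{-1/2}n^{-1/d}.$$
Take $N=\lceil n/2\rceil$ further independent points $p_i$ with distribution $\nu$, and set
$$F(x)=V\int sg_J\,d\nu+\frac VN\sum_{i=1}^N\big(s(\theta_x-g_J)\big)(p_i).$$
This is a linear combination of the values of $\theta_x$ at no more than $n$ points, and neither the points nor the coefficients depend on $x$. So $F\in\operatorname{span}_nH_d$. Given $g_J$, the mean of $F(x)$ is $\gamma_d(x)$, and therefore
$$\mathbb E(F(x)-\gamma_d(x))^2\le V^2r_J/N\le C\sqrt d\,n^{-1-1/d}.\qquad\square$$

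## 5 A lower bound for the Cauchy distribution

Let $Y=(Y_0,\dots,Y_d)$ be standard normal in $\mathbb R^{d+1}$, and let $\mu_d$ be the distribution of $(Y_1,\dots,Y_d)/Y_0$. This is the Cauchy distribution, with density proportional to $(1+\|x\|^2)^{-(d+1)/2}$.

Write points of $S^d$ as $u=(u_0,\dots,u_d)$. To a finite signed measure $m$ on $S^d$ we associate a function and a sequence of matrices:
$$F_m(x)=\int\operatorname{sgn}(u\cdot(1,x))\,dm(u),\qquad M_k(m)=\int u_0\,u^{\otimes k}(u^{\otimes k})^T\,dm(u)\quad(k\ge0).$$
Rows and columns of $M_k(m)$ are indexed by $\{0,\dots,d\}^k$. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Note that $\|M_k(m)\|_1\le|m|(S^d)$.

Put $u(e,b)=(b,e)/\sqrt{1+b^2}$. If $F=\sum_{i\le n}c_i\vartheta(e_i\cdot x+b_i)$, then almost everywhere
$$2F=F_m,\qquad\text{where } m=\sum_ic_i\big(\delta_{u(e_i,b_i)}+\delta_{(1,0,\dots,0)}\big).\tag{5.1}$$
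For this measure every $M_k(m)$ has rank at most $n+1$. Since $\int w=0$, (3.1) gives $2\gamma_d=F_{m_*}$, where $m_*$ is the image of $w(b)\,db\,d\sigma(e)$ under $u(e,b)$.

The next proposition rests on a form of Stolarsky's identity [13].

**Proposition 5.1** *Let $\eta$ be a finite signed measure on $S^d$ and let $\varepsilon=\|F_\eta\|_{\mathcal L_2(\mu_d)}$.*

*(a) For every integer $K\ge1$ there is $k\in[K,2K)$ with $\|M_k(\eta)\|_2\le CK^{1/4}\varepsilon$.*

*(b) For every $l\ge0$, $|\int u_0^{2l+1}d\eta|\le C2^l\varepsilon$.*

**Proof.** For $u,v\in S^d$,
$$\mathbb E[\operatorname{sgn}(u\cdot Y)\operatorname{sgn}(v\cdot Y)]=\frac2\pi\arcsin(u\cdot v)=\sum_{k\ge0}a_k(u\cdot v)^{2k+1},$$
where $a_k=\frac2\pi\binom{2k}k4^{-k}(2k+1)^{-1}\asymp(k+1)^{-3/2}$. Dividing $Y$ by $Y_0$ does not change the product of signs. Hence
$$\varepsilon^2=\sum_ka_k\Big\|\int u^{\otimes(2k+1)}d\eta\Big\|^2\ge\sum_ka_k\|M_k(\eta)\|_2^2,\tag{5.2}$$
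because $M_k(\eta)$ consists of the entries of this tensor whose first index is $0$. Part (a) follows from $\sum_{K\le k<2K}a_k\ge cK^{-1/2}$. Part (b) follows because its integral is an entry of $M_l(\eta)$. □

Let $k\ge1$. For a function $\phi$, let $D_\phi$ be the diagonal matrix whose entry is $\phi(j/k)$ at each index in $\{0,\dots,d\}^k$ containing exactly $j$ zeros. Then
$$\operatorname{tr}D_\phi M_k(\eta)=\int u_0\,(B_k\phi)(u_0^2)\,d\eta(u),\tag{5.3}$$
where $B_k\phi(y)=\sum_j\phi(j/k)\binom kjy^j(1-y)^{k-j}$ is the Bernstein polynomial.

**Proposition 5.2** *Let $\eta$ and $\varepsilon$ be as above, and let $\phi:\mathbb R\to[-1,1]$ have Lipschitz constant $\Lambda$. For all $k\ge1$ and $\tau>0$,*
$$|\operatorname{tr}D_\phi M_k(\eta)|\le C\frac\Lambda\tau\|M_k(\eta)\|_1+C\exp(2\tau)\,\varepsilon .$$

**Proof.** Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$. Put $\psi(y)=\int\phi(y-t/\tau)\kappa(t)\,dt$. Then $|\phi-\psi|\le C\Lambda/\tau$, so $D_{\phi-\psi}$ contributes at most the first term.

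Since $|\psi|\le1$ and $\psi$ has exponential type at most $\tau$, Bernstein's inequality gives $|\psi^{(l)}|\le\tau^l$. The coefficient of $y^l$ in $B_k\psi$ is $\binom kl$ times the $l$-th forward difference of $\psi$ at $0$ with step $1/k$. Its modulus is therefore at most $\binom kl(\tau/k)^l\le\tau^l/l!$. By (5.3) and Proposition 5.1(b), $D_\psi$ contributes at most $C\varepsilon\sum_l(2\tau)^l/l!$. □

We now choose $\phi$ to follow the oscillations of $w$. The resulting matrix has a large trace and a small Hilbert-Schmidt norm.

**Proposition 5.3** *For every $d$ there is $\phi:\mathbb R\to[-1,1]$, with Lipschitz constant at most $C\sqrt d$, such that for all $k\ge1$,*
$$\operatorname{tr}D_\phi M_k(m_*)\ge\sqrt d\Big(\frac1{40}-C\sqrt{\frac dk}\Big),\qquad\|D_\phi M_k(m_*)\|_2^2\le4d\Big(\frac{26d}k\Big)^{d/2}.$$

**Proof.** Fix a Lipschitz function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0.1,4]$ and to $0$ outside $[0.05,5]$. Define
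$$\phi\Big(\frac{b^2}{1+b^2}\Big)=\frac{\zeta(b)w(b)}{\sqrt d}\qquad(b\ge0),$$
and put $\phi=0$ outside $[0,1)$. By Proposition 3.1, $|\phi|\le1$ and its Lipschitz constant $\Lambda$ is at most $C\sqrt d$. Also, $\phi$ vanishes to the right of $25/26$.

The integral of $w^2$ is at most $0.2d$ over $|b|<0.1$, and at most $\pi d/17<0.2d$ over $|b|>4$. So it is at least $0.3d$ over the remaining set. As $w$ is odd,
$$\int u_0\,\phi(u_0^2)\,dm_*=\frac1{\sqrt d}\int\frac{|b|}{\sqrt{1+b^2}}\,\zeta(|b|)\,w(b)^2\,db\ge\frac{\sqrt d}{40}.$$
On $[0,1]$ we have $|B_k\phi-\phi|\le\Lambda/(2\sqrt k)$. Since $|m_*|(S^d)\le\pi\sqrt d$, the first estimate follows from (5.3).

For the second estimate, we start from
$$\|D_\phi M_k(m_*)\|_2^2=\iint u_0v_0\,(u\cdot v)^k\,\langle D_\phi u^{\otimes k},D_\phi v^{\otimes k}\rangle\,dm_*(u)\,dm_*(v).$$
Write $u=(\sin\alpha,e\cos\alpha)$ with $\alpha=\arctan b$, and similarly $v=(\sin\alpha',e'\cos\alpha')$. The inner product equals
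$$\sum_j\phi(j/k)^2\binom kj(\sin\alpha\sin\alpha')^j(\cos\alpha\cos\alpha'\;e\cdot e')^{k-j}.$$
Only terms with $k-j\ge k/26$ occur. Thus the whole integrand has modulus at most $|e\cdot e'|^{k/26}\cos^k(|\alpha|-|\alpha'|)$. We integrate these two factors separately, using $\cos t\le\exp(-t^2/2)$ for $|t|\le\pi/2$.

For $p>0$ and $d\ge2$, polar coordinates on the sphere and the inequality $\sin t\le t$ give
$$\int|e\cdot e'|^p\,d\sigma(e)\le\frac{\Gamma(d/2)}{\pi^{d/2}}\int_{\mathbb R^{d-1}}\exp(-p\|z\|^2/2)\,dz=\frac{\Gamma(d/2)}{\sqrt\pi}\Big(\frac2p\Big)^{\frac{d-1}2}\le\Big(\frac dp\Big)^{\frac{d-1}2}.$$
The last step uses $R(x)\le\sqrt x$ repeatedly. The resulting bound is trivially true for $d=1$.

Next write $|w(b)|\,db=\omega(\alpha)\,d\alpha$. Then $\int\omega^2d\alpha=\int(1+b^2)w^2db\le\pi d$. From $2\omega(\alpha)\omega(\alpha')\le\omega(\alpha)^2+\omega(\alpha')^2$ we get
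$$\iint\cos^k(|\alpha|-|\alpha'|)\,\omega(\alpha)\omega(\alpha')\,d\alpha\,d\alpha'\le\pi d\cdot2\sqrt{2\pi/k}.$$
The product of the two bounds is $(2\pi)^{3/2}dk^{-1/2}(26d/k)^{(d-1)/2}$, which is at most $4d(26d/k)^{d/2}$. □

A matrix $M$ of rank at most $r$ satisfies $|\operatorname{tr}M|\le\|M\|_1\le\sqrt r\|M\|_2$. Applying this inequality to tensor powers is the idea behind Welch's bounds [15]. Here it also takes the place of a bound on the coefficients of the network.

**Theorem 5.4** *There is an absolute constant $A$ such that, whenever $\log n\ge A\sqrt d$,*
$$\|\gamma_d-\operatorname{span}_nH_d\|_{\mathcal L_2(\mu_d)}\ge c\,d^{1/4}n^{-1/2-1/(2d)}.$$

**Proof.** Let $F\in\operatorname{span}_nH_d$ and let $m$ be as in (5.1). Put $\eta=m-m_*$, so that $\varepsilon=\|F_\eta\|_{\mathcal L_2(\mu_d)}=2\|F-\gamma_d\|_{\mathcal L_2(\mu_d)}$. Set $r=n+1$ and $K=\lceil Qdr^{2/d}\rceil$, where $Q\ge26$ is an absolute constant to be fixed. Take $k$ from Proposition 5.1(a) and $\phi$ from Proposition 5.3. Abbreviate
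$$M=M_k(m),\quad M_*=M_k(m_*),\quad\Delta=M-M_*,\quad D=D_\phi,\quad s=\sqrt r\,\|\Delta\|_2.$$

Since $k\ge Qdr^{2/d}$, Proposition 5.3 gives
$$\operatorname{tr}DM_*\ge\sqrt d\,(1/40-CQ^{-1/2}),\qquad\sqrt r\,\|DM_*\|_2\le2\sqrt d\,(26/Q)^{1/4}.$$
Fix $Q$ so large that
$$\operatorname{tr}DM_*-\sqrt r\,\|DM_*\|_2\ge\sqrt d/50.\tag{5.4}$$

We use the rank of $M$ twice. First, $DM$ has rank at most $r$, so
$$|\operatorname{tr}DM|\le\sqrt r\,\|DM\|_2\le s+\sqrt r\,\|DM_*\|_2.\tag{5.5}$$
Second, let $\Pi$ be the orthogonal projection onto the range of $M$. Then $\Delta=\Pi\Delta-(I-\Pi)M_*$, so
$$\|\Delta\|_1\le s+\|M_*\|_1\le s+\pi\sqrt d.\tag{5.6}$$

Now $\operatorname{tr}DM_*=\operatorname{tr}DM-\operatorname{tr}D\Delta$. Combining (5.4)–(5.6) with Proposition 5.2, we obtain for every $\tau>0$
$$\frac{\sqrt d}{50}\le s+|\operatorname{tr}D\Delta|\le s+C\frac{\sqrt d}\tau\,(s+\pi\sqrt d)+C\exp(2\tau)\,\varepsilon .$$
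Take $\tau=A\sqrt d/4$, with $A$ so large that the middle term is at most $s+\sqrt d/100$. The hypothesis gives $\exp(2\tau)\le\sqrt n$. By the choice of $k$,
$$s\le C\sqrt r\,K^{1/4}\varepsilon\le Cd^{1/4}n^{1/2+1/(2d)}\varepsilon.$$
Hence $\sqrt d/100\le Cd^{1/4}n^{1/2+1/(2d)}\varepsilon$, as required. □

## 6 The exact rate for the Gaussian

**Theorem 6.1** *For all $d\ge1$ and $n\ge2$,*
$$\mathcal E_n(\gamma_d)\asymp\min\{d^{1/4},\sqrt{\log n}\}\;n^{-\frac12-\frac1{2d}}.$$

**Proof.** If $n<200^d$, then $n^{-1/(2d)}\asymp1$, and the upper bound follows from Theorem 4.2. If $n\ge200^d$, the minimum equals $d^{1/4}$, and Theorem 4.3 applies.

For $\log n\ge A\sqrt d$, the lower bound follows from Theorem 5.4 and Proposition 2.1.

For $A\le\log n<A\sqrt d$, put $d'=\lfloor(A^{-1}\log n)^2\rfloor$. Then $1\le d'\le d$, $d'\asymp\log^2n$ and $n^{1/(2d')}\le\exp(A)$. By Proposition 2.2 and the preceding case,
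$$\mathcal E_n(\gamma_d)\ge\mathcal E_n(\gamma_{d'})\ge c\sqrt{\log n/n}.$$

Finally, if $\log n<A$, put $n_0=\lceil\exp A\rceil$. Then $\mathcal E_n(\gamma_d)\ge\mathcal E_{n_0}(\gamma_1)\ge c$. □

To compare this with the Maurey-Jones-Barron bound, let $\|f\|_{H_d}$ denote variation with respect to half-spaces. It is the infimum of those $t$ for which $f$ is a uniform limit on $\mathbb R^d$ of combinations of elements of $H_d$ with $\sum|c_i|\le t$.

**Corollary 6.2** *For all $d\ge1$ and $n\ge2$,*
$$\|\gamma_d\|_{H_d}\asymp\sqrt d,\qquad\sup_{N\ge2}\sqrt N\,\mathcal E_N(\gamma_d)\asymp d^{1/4},\qquad\sup_{d'\ge1}\mathcal E_n(\gamma_{d'})\asymp\sqrt{\frac{\log n}n}.$$

**Proof.** The last two relations follow from Theorem 6.1, taking $N=\lceil\exp d\rceil$ and letting $d'\to\infty$ for the lower bounds.

By [5, Theorem 3.3], an integral of Heaviside plane waves against a continuous integrable weight has variation at most the $\mathcal L_1$-norm of the weight. Thus (3.1) gives $\|\gamma_d\|_{H_d}\le\pi\sqrt d$.

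Conversely, suppose that combinations with $\sum|c_i|\le t$ converge uniformly to $\gamma_d$. Their measures (5.1) have total variation at most $2t$, and by (5.2) their matrices converge to $M_k(m_*)$ for each $k$. Hence $\operatorname{tr}D_\phi M_k(m_*)\le2t$. Letting $k\to\infty$ in Proposition 5.3 gives $t\ge\sqrt d/80$. □

## 7 Discussion

Even with the exact value of the variation, the Maurey-Jones-Barron theorem overestimates the Gaussian's error by a factor of order at least $d^{1/4}$. Nevertheless, no bound $C/\sqrt n$ holds in all dimensions. For accuracy $\varepsilon$ on all domains and in all dimensions, $O(\varepsilon^{-2})$ cosine units suffice, whereas the number of Heaviside units needed has order $\varepsilon^{-2}\log(1/\varepsilon)$.

The lower bound of Theorem 5.4 holds for a single measure in each dimension. The domains obtained from it in Proposition 2.1 depend on $n$, however, and we make no claim about the best rate on a fixed ball or cube.

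The lower bound of Theorem 6.1 also applies to uniform approximation on $\mathbb R^d$. Our upper bounds do not, and we have not determined the joint order in $n$ and $d$ for that norm.

The upper bounds carry over to every bounded sigmoidal activation, since its dilates converge to $\vartheta$ away from the origin. The lower bound uses the homogeneity of the sign function, and we do not know whether a smooth sigmoid can avoid the logarithm. We also leave open whether $\sqrt{n/\log n}\,\sup_d\mathcal E_n(\gamma_d)$ has a limit.
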